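# The Exact Capacity of a Sequentially Updated Network of Formal Neurons with Errors in Recall

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many random binary memories a network of $n$ formal neurons can store when errors are permitted in recall. The weights are arbitrary reals, not necessarily symmetric, and there are no self-connections and no additional neurons. The neurons are updated one at a time in cyclic order, with no limit on recall time. A probe of a memory is obtained by flipping each of its bits independently with probability $\rho$. The memory counts as stored if, with probability at least $1-1/n$, the probe converges to one particular fixed point within distance $\epsilon n$ of it.**

**We prove that for all $0<\rho,\epsilon<1/2$ the capacity is**

$$
\frac{H(\rho*\epsilon)}{H(\rho*\epsilon)-H(\epsilon)}\;n^2,
$$

**where $H$ is the binary entropy function and $\rho*\epsilon=\rho+\epsilon-2\rho\epsilon$. If the weights are integers of $\beta n$ bits, the numerator becomes $\min\{\beta,H(\rho*\epsilon)\}$. Error-free recall has capacity at most $2n$. With real weights and any allowance of errors between a fixed power of $\log n$ and $o(n)$, the capacity is $n^2$ at every noise level. The networks that attain these capacities take exponential time to recall a memory.**

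***Index Terms*—Associative memory, capacity, error tolerance, formal neurons, source coding with side information.**

## I. Introduction

A network of $n$ linear threshold gates, each connected to all the others, can serve as an associative memory [3]. A list of $n$-bit patterns is encoded in the weights. The network is started at a noisy copy of one pattern and is expected to settle at or near that pattern. Its capacity is the number of random patterns that it can handle in this way.

If recall must be exact, Schläfli's count of separable dichotomies limits the capacity to $2n$ [4], [5]. Error tolerance is known to help the outer-product rule, whose capacity it raises from order $n/\log n$ [6] to order $n$ [7]–[9]. Venkatesh and Psaltis [1] asked how much it can help when the weights are unrestricted. They showed that a single neuron gains only a constant factor, and they closed by asking for the maximal capacity of a densely connected network when errors are permitted in recall. The sequel [2] carries their error protocols over to networks. Exponentially many patterns of a special form can be stored [10], [11]. For random patterns, however, all the capacities we have found in the literature on $n$ neurons with pairwise weights are $O(n)$, and this is commonly regarded as a ceiling (see, e.g., [11]).

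There are two natural guesses at the answer. The first is that the capacity stays linear, as it does for one neuron. But the fixed point that represents a memory need not equal the memory, and the neurons that are in error feed back into all the others, so Schläfli's count does not apply.

The second guess comes from counting bits. There are $2^{(1+o(1))n^3}$ distinct networks [12]–[14]. A decoder that already holds the probe needs $nR$ further bits to produce an agreed approximation of a memory [15], [16], where

$$
\Lambda=H(\rho*\epsilon),\qquad R=\Lambda-H(\epsilon). \tag{1}
$$

This suggests a capacity of $n^2/R$.

Both guesses are wrong. For cyclic updating, independent probe noise of rate $0<\rho<1/2$, and unrestricted recall time, we prove the following.

- For every $0<\epsilon<1/2$, the sequence $(\Lambda/R)\,n^2$ is a capacity function for storage within distance $\epsilon n$. With integer weights of $\beta n$ bits, the capacity is $n^2\min\{\beta,\Lambda\}/R$. Thus the first $\Lambda n$ bits of every weight can be used in full, and further precision is useless.
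- If the allowed number of errors lies between a fixed power of $\log n$ and $o(n)$, the capacity is $n^2$, or one memory per synapse, whatever the value of $\rho$.
- If the final fixed point is allowed to vary with the probe, the capacity is still $(\Lambda/R)\,n^2$ for all $\epsilon$ up to a positive critical value that depends on $\rho$.

For example, at $\rho=0.1$ and $\epsilon=0.01$ the capacity is about $1.20\,n^2$, whereas counting bits would suggest $2.42\,n^2$.

The factor $\Lambda$ arises because the state of the network has two jobs. It must remember the probe, and it must address the weights. Roughly speaking, the $\ell$th binary digits of the weights matter only in a fraction $2^{-\ell}$ of the states. A network that consults them can therefore retain only $n-\ell$ bits about the probe. The upper bound makes this precise. The matching construction decodes and compresses the probe piece by piece, and uses the space it has freed to reach deeper digits.

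Several ingredients are borrowed. The upper bound uses Clarkson's random sampling [17] and an entropy inequality of Wyner and Ziv [18]. The construction uses nested linear codes [19], the pairwise independence of random subset sums [20], and Odlyzko's theorem [21], which also underlies [13]. Simulating a machine by a threshold network is classical [22]. So is extracting many bits from one weight [23], and computing in memory that is already occupied is the theme of [24]. What is new here is the trade-off between the precision that can be reached and the information that can be retained, together with a way of reading the weights that attains it.

Section II defines the model, and Section III contains the theorems. Two technical lemmas and four quoted results are collected in the Appendix.

Logarithms are to base 2. We write $\oplus$ for addition modulo 2, $d(\cdot,\cdot)$ for Hamming distance, and polylog for a quantity bounded by a fixed power of $\log n$. A probability is *negligible* if it is $n^{-\omega(1)}$. Throughout, $K=\lceil\log^2 n\rceil$. We often use the fact that a Hamming ball of radius $\epsilon n\le n/2$ has at most $2^{nH(\epsilon)}$ points.

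## II. Error Tolerance

A *network* $W$ consists of real weights $w_{ij}$, $i\ne j$, and real thresholds $\theta_i$, so it has $n^2$ parameters. Its state is a vector $x\in\{0,1\}^n$; the $\pm1$ convention is equivalent. An update of neuron $i$ sets $x_i=1$ if the field

$$
h_i(x)=\sum_{j\ne i}w_{ij}x_j-\theta_i
$$

is nonnegative, and sets $x_i=0$ otherwise. The neurons are updated in the order $1,\dots,n,1,\dots$, and one pass through them is a *sweep*. If the run started at $y$ reaches a fixed point, we call that point $\psi_W(y)$. Otherwise $\psi_W(y)$ is undefined.

Fix $0<\rho<1/2$. A *probe* of $\xi\in\{0,1\}^n$ is $\xi\oplus\nu$, where the bits of $\nu$ are independent and equal 1 with probability $\rho$.

*Definition 2.1:* The network $W$ *stores* $\xi$ with tolerance $\epsilon$ if there is a state $z$ with $d(z,\xi)\le\epsilon n$ such that

$$
\mathbf P\{\psi_W(\xi\oplus\nu)=z\}\ge 1-1/n.
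$$

It *loosely stores* $\xi$ if $\mathbf P\{d(\psi_W(\xi\oplus\nu),\xi)\le\epsilon n\}\ge1-1/n$.

The first notion is the usual one, in which a memory is represented by an attractor. The second is weaker, and is of interest only when $\epsilon<\rho$, since otherwise the probe is already about close enough.

Let the memories $\xi^1,\dots,\xi^m$ be independent and uniform on $\{0,1\}^n$. For $0<\beta\le\infty$ we consider two attributes of this list.

> Event $\mathcal S_{\epsilon,\beta}(n,m)$: Some network whose parameters are integers of magnitude at most $2^{\beta n}$ stores every memory with tolerance $\epsilon$. For $\beta=\infty$ the parameters are arbitrary reals, and we write $\mathcal S_\epsilon(n,m)$.

> Event $\mathcal L_\epsilon(n,m)$: Some network loosely stores every memory with tolerance $\epsilon$.

We measure capacity as in [1].

*Definition 2.2:* A sequence $C(n)$ is a *lower capacity function* for an attribute if, for every $\gamma>0$, the probability of the attribute tends to 1 when $m\le(1-\gamma)C(n)$. It is an *upper capacity function* if, for every $\gamma>0$, that probability tends to 0 when $m\ge(1+\gamma)C(n)$. It is a *capacity function* if it is both.

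## III. Capacity Functions

### A. Error-Free Recall

We record the classical bound for comparison.

*Theorem 3.1:* The sequence $2n$ is an upper capacity function for $\mathcal L_0(n,m)$, and hence for $\mathcal S_0(n,m)$.

*Proof:* Every memory must be a fixed point. Neuron 1 must therefore assign the labels $\xi_1^\alpha$ to the points $(\xi^\alpha_2,\dots,\xi^\alpha_n,-1)\in\mathbb R^n$. The labels are independent of the points. At most $2\sum_{k<n}\binom{m-1}{k}$ labelings are separable [4], and this is $o(2^m)$ when $m\ge2(1+\gamma)n$. ∎

### B. An Upper Capacity

Fix $0<\epsilon<1/2$. We first show that one decoding rule can serve only a small fraction of all possible memories.

*Lemma 3.2:* Let $\psi$ be a partial map from $\{0,1\}^n$ to itself. Let $\Xi(\psi)$ be the set of $\xi$ for which some $z$ with $d(z,\xi)\le\epsilon n$ satisfies $\mathbf P\{\psi(\xi\oplus\nu)=z\}\ge1-1/n$. Then $|\Xi(\psi)|\le4\cdot2^{n(1-R)}$.

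*Proof:* Let $\Xi_z$ be the set of $\xi$ for which a given $z$ works, and suppose it is nonempty. It lies in a ball of radius $\epsilon n$, so $|\Xi_z|=2^{nH(e)}$ for some $0\le e\le\epsilon$. Take $X$ uniform on $\Xi_z$ and put $Y=X\oplus\nu$.

By Fact A.3, the entropy of $Y$ is at least $nH(\rho*e)$. Since $Y\in\psi^{-1}(z)$ except with probability $1/n$, that entropy is at most $\log|\psi^{-1}(z)|+2$.

The function $H(\rho*e)-H(e)$ decreases on $[0,1/2]$, because its derivative is $(1-2\rho)H'(\rho*e)-H'(e)\le0$. Hence

$$
|\Xi_z|\le4\,|\psi^{-1}(z)|\,2^{-nR}.
$$

The sets $\psi^{-1}(z)$ are disjoint, so summing over $z$ proves the claim. ∎

The next lemma is the heart of the upper bound. A description with about $\lambda n$ bits per parameter determines the outcome of every convergent run, except for runs that end in a short list of states.

*Lemma 3.3:* Fix $\lambda>0$. The networks can be divided into at most $2^{n^2(\lambda n+O(\log n))}$ classes with the following property. Each class has a member $W'$ and a set $Z$ of at most $3n2^{(1-\lambda)n}$ states such that, for every $W$ in the class and every $y$ for which $\psi_W(y)$ is defined,

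$$
\psi_W(y)=\psi_{W'}(y)\qquad\text{or}\qquad\psi_W(y)\in Z.
$$

*Proof:* Lowering the thresholds slightly does not change the dynamics, so we may assume that no field $h_i(x)$ is zero. Each of the $n2^n$ pairs $(x,i)$ defines a linear form $W\mapsto h_i(x)$ on $\mathbb R^{n^2}$. Apply Lemma A.1 to these forms with $q=2^{\lambda n}$. It covers the parameter space by the stated number of cones, each cut by at most $n2^{(1-\lambda)n}$ of the forms.

Assign each network to one cone containing it, and let the networks assigned to a cone form a class. Let $W'$ be any member of the class, and let $\mathcal E$ be the set of pairs whose forms cut the cone. At any pair $(x,i)\notin\mathcal E$, all members of the class make the same update.

Regard a run as an infinite sequence of pairs $(x,i)$, where $i$ is the next neuron to be updated. Suppose that a run of $W$ converges to $z$. There are three cases.

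1. The run never meets $\mathcal E$. Then it is also a run of $W'$, and $\psi_{W'}(y)=z$.
2. The run meets $\mathcal E$ infinitely often. Then $(z,i)\in\mathcal E$ for some $i$. This accounts for at most $|\mathcal E|$ states $z$.
3. The run meets $\mathcal E$ for a last time, at $(x,i)$. Only $x_i$ can change, so there are two possibilities for the next pair. From that pair on, the run is a run of $W'$. This accounts for at most $2|\mathcal E|$ states $z$.

Let $Z$ consist of the states that can arise in cases 2 and 3. ∎

*Theorem 3.4:* For $0<\epsilon<1/2$ and $0<\beta\le\infty$, the sequence $n^2\min\{\beta,\Lambda\}/R$ is an upper capacity function for $\mathcal S_{\epsilon,\beta}(n,m)$.

*Proof:* Apply Lemma 3.3 with $\lambda=\Lambda$. Suppose that a member of some class stores $\xi$, with attractor $z$. If $z\notin Z$, then $\xi\in\Xi(\psi_{W'})$. If $z\in Z$, then $\xi$ is within distance $\epsilon n$ of $Z$. So all the memories that members of this class can store lie in one set, of size at most

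$$
4\cdot2^{n(1-R)}+3n2^{(1-\Lambda)n}2^{nH(\epsilon)}=(3n+4)2^{n(1-R)}.
$$

A union bound over the classes gives

$$
\mathbf P\{\mathcal S_\epsilon(n,m)\}\le2^{\,n^2(\Lambda n+O(\log n))-m(nR-O(\log n))}.
$$

This tends to zero when $m\ge(1+\gamma)n^2\Lambda/R$.

For finite $\beta$ there are at most $2^{n^2(\beta n+2)}$ admissible networks. Lemma 3.2 and a union bound over these networks give the upper capacity $n^2\beta/R$. ∎

*Remarks:* The argument uses the weights only through the number of free parameters. The bound is therefore unchanged if self-connections are allowed, and it is halved if the weights must be symmetric.

### C. A Network That Runs a Program

A *controller* is a deterministic machine whose state has polylog bits and whose step is computed by a Boolean circuit of polylog size. Any Turing machine with polylog work space and polylog built-in constants qualifies.

A controller acts on $N\le n$ binary *cells* $x_1,\dots,x_N$. It can read a cell and write a cell. It can also *test* cell $k$ with a string $t$ of polylog bits. The test reports whether $\phi_k(x,t)\ge0$, where $\phi_k$ is a given affine function, with integer coefficients, of the bits of $t$ and of the cells other than $k$. All information about the memories will reside in the functions $\phi_k$.

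*Lemma 3.5:* Let a controller be given, and let $\Phi$ be a positive integer that bounds every $|\phi_k|$. There is a network with $N$ *data* neurons and polylog *control* neurons, $K$ of which form a *password*, with the following properties.

1. Its parameters are integers of magnitude at most $n^{O(1)}\Phi$.
2. Suppose that the data neurons initially hold $x$ and that the password is not all ones. If the controller started on $x$ halts with the cells equal to $x'$, then the network converges to a fixed point whose data part is $x'$ and whose control part depends only on $x'$.

*Proof:* The main difficulty is that a data neuron must keep its value without a self-connection.

Let $\kappa=\lceil\log n\rceil+1$, and choose a prime $p$ between $8\kappa$ and $16\kappa$. Use the $\kappa$ binary digits of $j$ as the coefficients of a polynomial over $\mathbb F_p$, and let $v_j\in\{0,1\}^{p^2}$ be the indicator of its graph, as in [25]. Then

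$$
\langle v_j,v_j\rangle=p,\qquad0\le\langle v_j,v_k\rangle\le p/8\quad(j\ne k).
$$

Order the neurons as follows. First come the gates of a feedforward threshold circuit, then a register that holds the controller's state, and last the data neurons. The circuit reads the register and the data. Each register neuron copies an output gate. One sweep thus evaluates the whole circuit before anything else changes, and no self-connection is used.

The first gates compute each coordinate of $\sum_jx_jv_j$ in binary, from the top digit down, with one threshold gate per digit. The remaining gates compute the next state of the controller and a command $(k,\tau,t)$ with $\tau\in\{-1,0,\frac12,1\}$. They also output the bits of $t$ and, in binary with a fixed offset, the coordinates of $2S$, where

$$
S=\sum_jx_jv_j+\tau v_k.
$$

All this takes polylog gates. Give data neuron $j$ the field

$$
h_j=\frac1p\Big\langle v_j,\;S-\sum_{i\ne j}x_iv_i\Big\rangle-\frac12+\frac{\phi_j(x,t)}{8\Phi}. \tag{2}
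$$

This is an affine function of the other neurons. Multiplying it by $16p\Phi$ gives integer parameters of the required size.

Consider the data updates in one sweep. Suppose that so far only neuron $k$ can have changed, by $\delta\in\{-1,0,1\}$. For $j\ne k$, the first term of (2) equals

$$
x_j+(\tau-\delta)\langle v_j,v_k\rangle/p.
$$

Hence $|h_j-(x_j-\frac12)|\le\frac14+\frac18$, and neuron $j$ keeps its value. Neuron $k$ has the field

$$
h_k=x_k+\tau-\tfrac12+\phi_k(x,t)/(8\Phi).
$$

So $\tau=1$ writes 1, $\tau=-1$ writes 0, and $\tau=0$ changes nothing. If $x_k=0$, then $\tau=\frac12$ writes the outcome of the test.

The circuit knows $\sum_jx_j$, because the coordinates of $\sum_jx_jv_j$ add up to $p\sum_jx_j$. To read cell $k$, it clears the cell, observes whether this sum drops, and restores the cell. To test cell $k$, it reads and clears the cell, applies $\tau=\frac12$, reads the outcome, and restores the cell.

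The password consists of $K$ register neurons that equal 1 in every legitimate state. If they are not all 1, the circuit outputs the controller's initial state and the command $\tau=0$. The first sweep therefore initializes the controller and preserves the data. On halting, the circuit puts the register in one fixed state and issues a fixed command with $\tau=0$ from then on. ∎

In what follows, $N=n-\lceil\log^c n\rceil$ for a sufficiently large constant $c$, and any surplus neurons are held at 0. Whatever the memory, the password of its probe is all ones with probability at most $(1-\rho)^K$, which is negligible.

We will bound failure probabilities jointly over the memories, the noise, and any randomness in the construction. If this joint probability is negligible, uniformly over the $m=O(n^2)$ memories, then Markov's inequality and a union bound show that with probability tending to 1 every memory is stored.

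### D. Reading the Weights

Fix a constant $L$ and an integer $B\le n$, and put $Q=2^B$. We split each weight into layers. For $j\ne k$, let $a^0_{kj}$ be a nonnegative integer of polylog bits, and let $a^1_{kj},\dots,a^L_{kj}\in\{0,\dots,Q-1\}$. We call these numbers *digits*. Put

$$
A_k^s(x)=\sum_{j\ne k}a^s_{kj}x_j,\qquad
\phi_k=\sum_{s=0}^L\Gamma^{L-s}\big[2A_k^s(x)-t_s\big],\qquad\Gamma=4NQ+4. \tag{3}
$$

The test string specifies an integer $t_0$ of polylog bits. For each $s\ge1$ it specifies

$$
t_s=2Qc_s+e_s,\qquad0\le c_s\le N,\quad e_s\in\{-1,0,1\}.
$$

For $s\ge1$, the bracket in (3) has magnitude at most $2NQ+1$. The sign of $\phi_k$ is therefore the sign of its first nonzero bracket. We may take $\log\Phi=LB+\text{polylog}$.

The test string is far too short to specify a digit of layer $s\ge1$. It can only detect that a subset sum is divisible by $Q$. The next lemma shows that this suffices if about $sB$ cells are available, even though the other cells are occupied.

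*Lemma 3.6:* A controller can read any digit of layer 0 without error.

Further, let $1\le s\le L$ and $j\ne k$. Let $F$ be a set of $sB+K$ cells that hold zeros, that do not include $j$ or $k$, and whose membership the controller can decide. Suppose that the digits $a^i_{ku}$ with $u\in F$ and $1\le i\le s$ are independent and uniform. Suppose also that they are independent of the contents of the cells and the other digits in layers $1,\dots,s$. Then the controller can compute any bit of $a^s_{kj}$, with negligible probability of failure.

In both cases the cells are left as they were found.

*Proof:* A binary search over odd values of $t_0$ finds $A_k^0(x)$. Doing this with $x_j=0$ and with $x_j=1$ gives $a^0_{kj}$.

For the second claim, the controller saves $x_j$ and varies the contents $y$ of the cells in $F\cup\{j\}$. Call $y$ a *solution* if $A_k^1(x),\dots,A_k^s(x)$ are all divisible by $Q$. For a solution, put $c(y)=A_k^s(x)/Q$.

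*Recognizing solutions.* The controller finds $A_k^0(x)$ and sets $t_0$ so that bracket 0 vanishes. Suppose that the brackets before $i$ vanish. The tests with $e_i=1$ and $e_i=-1$ then give different answers exactly when $A_k^i(x)=Qc_i$. The controller tries every $c_i$. If one succeeds, it sets $e_i=0$ and goes on to the next layer. In this way it decides whether $y$ is a solution and, if so, finds $c(y)$.

*A linear system.* Let $\tilde y$ be the vector whose entries are 1 and the numbers $2y_u-1$ for $u\in F\cup\{j\}$. As the other cells are fixed, $A_k^s(x)=\langle\vartheta,\tilde y\rangle$ for a vector $\vartheta$ that does not depend on $y$ and has $\vartheta_j=a^s_{kj}/2$. Multiplying by $\tilde y$ and summing over the solutions gives

$$
G\vartheta=Qb,\qquad G=\sum_{y}\tilde y\tilde y^{\mathsf T},\qquad b=\sum_yc(y)\,\tilde y. \tag{4}
$$

*The system is nonsingular.* Condition on the contents of the cells and on the digits of layers $1,\dots,s$ other than those named in the lemma. Fix $y_j$.

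Any two distinct nonzero vectors in $\{0,1\}^F$ form a matrix with a $2\times2$ minor equal to $\pm1$. Their subset sums are therefore independent and uniform in $(\mathbb Z/Q\mathbb Z)^s$. So, for nonzero $y_F$, the events that $y$ is a solution are pairwise independent, and each has probability $Q^{-s}$.

Now $2^{|F|}Q^{-s}=2^K$, and the sum of $\tilde y\tilde y^{\mathsf T}$ over all $y$ is $2^{|F|+1}I$. Allowing for the two vectors with $y_F=0$, each entry of $G$ has mean within 2 of the corresponding entry of $2^{K+1}I$. Its standard deviation is at most $2\cdot2^{K/2}$.

By Chebyshev's inequality, all the entries are within $2^{3K/4}$ of their means, except with probability at most $4n^22^{-K/2}$. This probability is negligible. Outside the exceptional event, $G$ is strictly diagonally dominant for large $n$, and the entries of $G$ and $b$ have polylog bits.

*Solving the system.* The controller can compute any one entry of $G$ or $b$ by using the cells of $F\cup\{j\}$ as a binary counter and keeping a running sum. It cannot hold $G$, but it can recompute an entry whenever one is needed. By Fact A.4, it can then compute any bit of

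$$
a^s_{kj}=2Q\,(G^{-1}b)_j
$$

in polylog space. Finally, it clears $F$ and restores $x_j$. ∎

### E. Recall with a Fraction of Errors

*Theorem 3.7:* Let $0<\rho<1/2$, $0<\epsilon<1/2$, and $0<\beta\le\infty$. The sequence

$$
C(n)=\frac{\min\{\beta,\,H(\rho*\epsilon)\}}{H(\rho*\epsilon)-H(\epsilon)}\;n^2
$$

is a capacity function for $\mathcal S_{\epsilon,\beta}(n,m)$.

*Proof:* By Theorem 3.4, it remains to show that $C(n)$ is a lower capacity function. Choose $0<\epsilon'<\epsilon$, and let $\Lambda',R'$ be the values of (1) at $\epsilon'$. Choose $0<\delta<\min\{\beta,1-\Lambda'\}$ and a constant $L>2/(\epsilon-\epsilon')$.

*The code.* Take the codes $\mathcal C_2\subset\mathcal C_1\subset\{0,1\}^K$ of Lemma A.2 for $\epsilon'$ and $\delta$. Each $K$-bit block $X$ has an approximation $U\in\mathcal C_1$ with $d(X,U)\le\epsilon'K$. Use a basis of $\mathcal C_1$ that extends a basis of $\mathcal C_2$. Then $U$ is specified by a *label* of $r$ bits, which names its coset of $\mathcal C_2$, and an *index* of $K-l$ bits, which locates it in that coset. Here

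$$
r=(R'+\delta+o(1))K,\qquad l=(\Lambda'+\delta+o(1))K.
$$

The label of a uniform block is uniform. Given the label and a noisy copy of the block, the nearest word in the coset is $U$ except with negligible probability. The controller can find that word by exhaustive search.

*The cells.* Put $M=\lfloor N/((L+2)K)\rfloor$. Divide the cells into $L$ *segments*, each consisting of $M$ blocks of length $K$, and a *scratch area* made of the remaining $N_0$ cells. Then

$$
2MK\le N_0\le2n/(L+2)+LK.
$$

The *key* of a memory consists of its bits in the first $K$ scratch cells.

*The weights.* Put

$$
g=\min\{l,\lfloor(\beta-\delta)K\rfloor\},\qquad B=gM,
$$

with $g=l$ if $\beta=\infty$. For each data neuron $k$, divide the positions $j\ne k$ into groups of $r$, with fewer than $r$ left over. Assign $g$ memories to each group. This accommodates

$$
m=gN\lfloor(N-1)/r\rfloor\sim n^2g/r \tag{5}
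$$

memories.

For $1\le s\le L$, the layer-$s$ digits of a group have $rB=grM$ bits. Fill them with the labels of the $M$ blocks in segment $s$ of each of the group's $g$ memories. Give the leftover positions independent uniform digits in these layers. All digits in layers $1,\dots,L$ are then independent and uniform. Put the $g$ keys of a group in the layer-0 digit of its first position, and set the other layer-0 digits to zero.

Since $LB\le gn/K$, Lemma 3.5 gives parameters of magnitude at most $2^{\beta n}$ for large $n$.

*The program.* The cells initially hold the data part of a probe.

1. Copy the first $K$ scratch cells into the controller. Read all the keys from layer 0 and select the memory whose key is nearest. Let $k$ be its neuron and $J$ its group of positions. Clear the scratch area.
2. For $s=1,\dots,L$, process each block of segment $s$ as follows. Read its label from layer $s$. Find the word in that coset nearest to the block. Overwrite the block with the index of that word, followed by $l$ zeros.
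3. For $s=L,\dots,1$, process each block of segment $s$ as follows. Read its label again, and replace the index and the zeros by the word that the label and index specify.
4. Halt.

While segment $s$ is being processed, in step 2 or in step 3, the scratch area and the last $l$ cells of every block in segments $1,\dots,s-1$ hold zeros. The number of these cells is

$$
N_0+(s-1)lM\ge sB+MK\ge sB+K+r+1
$$

for large $n$. In applying Lemma 3.6, let $F$ consist of the first $sB+K$ of them that lie outside $J\cup\{k\}$.

*Correctness.* Consider a probe of $\xi^\alpha$. Its key is at expected distance $\rho K$ from the key of $\xi^\alpha$, and at expected distance $K/2$ from every other key. By Hoeffding's inequality, step 1 selects $\alpha$ except with negligible probability.

Now consider the ideal execution, in which $\alpha$ is selected and every read is correct. At each read, the contents of the cells are a function of $\xi^\alpha$ and the noise. Because $F$ avoids $J$, the digits at the positions in $F$ come from other memories or from the random filling. The independence hypothesis of Lemma 3.6 therefore holds. There are $O(n)$ reads of label bits and $O(n)$ blocks. So, except with negligible probability, the actual execution is the ideal one and every block is decoded correctly.

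In that event the program halts with zeros in the scratch area and with every block equal to the approximation $U$ of the corresponding block of $\xi^\alpha$. By Lemma 3.5, the resulting fixed point does not depend on the noise. Its distance from $\xi^\alpha$ is at most

$$
\epsilon'n+N_0+(n-N)\le\epsilon n
$$

for large $n$. Hence all the memories in (5) are stored with probability tending to 1.

Finally,

$$
\frac gr\longrightarrow\frac{\min\{\beta-\delta,\ \Lambda'+\delta\}}{R'+\delta}.
$$

Taking $\epsilon'$ close to $\epsilon$ and $\delta$ close to 0 brings this as close as we wish to $\min\{\beta,\Lambda\}/R$. ∎

*Remarks:* By the remarks after Theorem 3.4, the same capacity holds when self-connections are allowed. The enumeration in Lemma 3.6 takes exponentially many sweeps.

We turn next to loose storage. Let $R^*(\epsilon)$ be the Wyner–Ziv function and $\epsilon_c=\epsilon_c(\rho)>0$ its critical point, as described in Fact A.5.

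*Theorem 3.8:* For $0<\epsilon<\rho$, the sequence $n^2\Lambda/R$ is a lower capacity function for $\mathcal L_\epsilon(n,m)$, and $n^2\big(1+H(\epsilon)/R^*(\epsilon)\big)$ is an upper capacity function. For $0<\epsilon\le\epsilon_c$ the two coincide, so $n^2\Lambda/R$ is a capacity function.

*Proof:* Storage implies loose storage, which gives the lower bound.

For the upper bound, let $\psi$ be a partial map, and let $\Xi^*$ be the set of $\xi$ with

$$
\mathbf P\{d(\psi(\xi\oplus\nu),\xi)\le\epsilon n\}\ge1-1/n.
$$

Suppose that $\Xi^*$ is nonempty. A collection of $\lceil n2^n/|\Xi^*|\rceil$ random translates of $\Xi^*$ misses a given point with probability at most $e^{-n}$. Some such collection therefore covers $\{0,1\}^n$.

Encode $X$ by naming a translate $\Xi^*\oplus u$ that contains it. Given $Y=X\oplus\nu$, decode as $\psi(Y\oplus u)\oplus u$, or arbitrarily if this is undefined. The expected fraction of errors is at most $\epsilon+1/n$. Fact A.5 now gives

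$$
|\Xi^*|\le2^{n(1-R^*(\epsilon))+o(n)},
$$

uniformly in $\psi$.

Apply Lemma 3.3 with $\lambda=R^*(\epsilon)+H(\epsilon)$. Suppose that a member of a class loosely stores $\xi$. If some successful run ends in $Z$, then $\xi$ is within distance $\epsilon n$ of $Z$. Otherwise every successful run has the same outcome under $W'$, and $\xi$ belongs to the set $\Xi^*$ of $\psi_{W'}$. Both sets have size at most $2^{n(1-R^*(\epsilon))+o(n)}$. The union bound in Theorem 3.4 gives the upper capacity $n^2\lambda/R^*(\epsilon)$.

For $\epsilon\le\epsilon_c$ we have $R^*(\epsilon)=R$, and then $\lambda=\Lambda$. ∎

### F. A Vanishing Fraction of Errors

As $\epsilon\to0$, the ratio $\Lambda/R$ tends to 1 for every $\rho$. Very few errors are needed to attain this limit.

*Theorem 3.9:* Fix $0<\rho<1/2$. There is a constant $c_0$ such that, if $\epsilon_n\to0$ and $\epsilon_nn\ge\log^{c_0}n$, then $n^2$ is a capacity function for both $\mathcal S_{\epsilon_n}(n,m)$ and $\mathcal L_{\epsilon_n}(n,m)$.

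*Proof:* The upper bound follows from Theorem 3.8 with $\epsilon$ fixed and arbitrarily small.

For the lower bound, put $N'=N-1$ and $g=\lfloor N'-10N'/\ln N'\rfloor$. Assign $g$ memories to each data neuron $k$, so that $m=gN\sim n^2$. Regard the data parts of these memories, with coordinate $k$ deleted, as vectors in $\{-1,1\}^{N'}$. By Fact A.6, with probability tending to 1 the following holds for every $k$: the only sign vectors in the span of these $g$ vectors are the vectors themselves and their negatives.

When it holds, there is an integer vector $a_k$ that is orthogonal to the span and to no other sign vector. Indeed, each other sign vector rules out only a proper subspace of the orthogonal complement. Put

$$
\phi_k=2\sum_{j\ne k}a_{kj}(2x_j-1)-e,\qquad e=\pm1.
$$

Two tests decide whether the sum is zero.

The controller saves the first $K$ cells of the probe. It then enumerates every $k$ and, using the cells as a counter, every $x$ with $x_k=0$. It halts when the sum is zero and the first $K$ cells are within distance $(\rho+\frac12)K/2$ of the saved ones.

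Apart from coordinate $k$, the only candidates with zero sum are the memories and their complements. By Hoeffding's inequality, except with negligible probability, the probed memory passes the comparison and the other $2m-1$ candidates fail it. The resulting fixed point does not depend on the noise. It differs from the memory only at neuron $k$ and at the polylog control neurons. ∎

## IV. Conclusion

Error tolerance changes the capacity of a single neuron by a constant factor, but it changes the capacity of a network by a factor of order $n$. Under cyclic updating with unrestricted recall time, the capacity is $(\Lambda/R)\,n^2$ at every noise level and every fixed tolerance in $(0,1/2)$. The denominator measures what the weights must supply for each memory. The numerator measures how much of the state can be vacated in order to read them.

Our constructions establish a limit and are not proposed as practical memories. They are slow, they depend on the update order, and they need weights with order $n$ bits. Theorem 3.7 shows that such precision is unavoidable at this capacity, but we do not know whether the slowness is. For symmetric weights we have proved only an upper bound, equal to half the capacity found here. We have not treated synchronous updating or adversarial probes, and for loose storage our bounds do not meet when $\epsilon_c<\epsilon<\rho$.

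## Appendix: Cuttings, Codes, and Quoted Results

A linear form *cuts* a set if it takes both positive and negative values there. The first lemma is a version of the cutting lemma of [17]. We prove it because the dependence on the dimension matters.

*Lemma A.1:* Let $T\ge1$ nonzero linear forms on $\mathbb R^D$ be given, and let $q\ge1$. Then $\mathbb R^D$ can be covered by at most $\big(10qD^3\ln(2T+1)\big)^D$ convex cones, each cut by at most $T/q$ of the forms.

*Proof:* The forms have at most $\sum_{j\le D}2^j\binom Tj\le(2T+1)^D$ sign vectors, counting those with zeros. Say that a form *separates* two points if it is positive at one and negative at the other.

Sample $s=\lceil3qD^3\ln(2T+1)\rceil$ forms independently. If two points are separated by more than $T/(qD^2)$ forms, then the sample misses all of these forms with probability at most $(2T+1)^{-3D}$. By a union bound over pairs of sign vectors, some sample separates every such pair of points.

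Add the $D$ coordinate forms to this sample. The faces of the resulting hyperplane arrangement are pointed cones. Choose a point in the relative interior of each nonzero face. For each chain of faces $F_1\subset\dots\subset F_D$ with $\dim F_j=j$, take the cone generated by the chosen points. These cones form the barycentric subdivision of the arrangement, and they cover $\mathbb R^D$.

The linear spans along a chain are determined by an ordered list of $D$ hyperplanes. Given the spans and $F_{j-1}$, with $F_0=\{0\}$, there are at most two choices for $F_j$. The number of cones is thus at most $(2(s+D))^D$, which is within the stated bound.

A form that cuts one of these cones separates two of its generators. The generators lie in one closed chamber, so no sampled form separates them. Each of the fewer than $D^2$ pairs of generators is therefore separated by at most $T/(qD^2)$ forms. ∎

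The second lemma is the nested-code construction of [19], with the greedy covering argument of [26].

*Lemma A.2:* Fix $0<\rho,\epsilon<1/2$, let $\Lambda$ be as in (1), and fix $0<\delta<1-\Lambda$. For large $K$ there are linear codes $\mathcal C_2\subset\mathcal C_1\subset\{0,1\}^K$ with

$$
\dim\mathcal C_1=K(1-H(\epsilon))+O(\log K),\qquad\dim\mathcal C_2=\lfloor K(1-\Lambda-\delta)\rfloor,
$$

and a map $X\mapsto U\in\mathcal C_1$ with $d(X,U)\le\epsilon K$, such that the following holds. If $X$ is uniform, then $U$ is uniform on $\mathcal C_1$. Moreover, except with probability $e^{-\Omega(K)}$, $U$ is the unique point of $U\oplus\mathcal C_2$ nearest to $X\oplus\nu$.

*Proof:* Start with the zero code. The ball of radius $\epsilon K$ around it covers a fraction $f=2^{K(H(\epsilon)-1)-O(\log K)}$ of the cube. Adding a uniformly random generator squares the uncovered fraction on average, so some generator does at least this well. After $\lceil\log(K/f)\rceil$ steps, the uncovered fraction is at most $e^{-K}<2^{-K}$, and so is zero. Enlarging the code if necessary, we obtain $\mathcal C_1$.

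Fix a word of least weight in each coset of $\mathcal C_1$. Write $X=U\oplus E$, where $E$ is the chosen word in the coset of $X$. Then $U$ is uniform on $\mathcal C_1$, and $E$ has weight at most $\epsilon K$.

Choose $\varrho$ with $\rho*\epsilon<\varrho<1/2$ and $H(\varrho)\le\Lambda+\delta/2$. By Hoeffding's inequality, $E\oplus\nu$ has weight at most $\varrho K$ except with probability $e^{-\Omega(K)}$. When it does, decoding can fail only if a nonzero word of $\mathcal C_2$ lies within distance $\varrho K$ of $E\oplus\nu$.

The coset of $E\oplus\nu$ modulo $\mathcal C_1$ is uniform. The expected number of words of $\mathcal C_1$ within distance $\varrho K$ of it is therefore at most $|\mathcal C_1|2^{K(H(\varrho)-1)}$. A uniformly random subcode $\mathcal C_2$ of the stated dimension contains a given nonzero word with probability at most $|\mathcal C_2|/|\mathcal C_1|$. So, for some subcode, this second kind of failure has probability at most

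$$
|\mathcal C_2|\,2^{K(H(\varrho)-1)}\le2^{-\delta K/2}.\qquad∎
$$

We quote the remaining results.

*Fact A.3 (Mrs. Gerber's lemma [18]):* Let $X\in\{0,1\}^n$ be independent of $\nu$ and have entropy $nH(e)$, where $0\le e\le1/2$. Then $X\oplus\nu$ has entropy at least $nH(\rho*e)$.

*Fact A.4 ([27]–[29]):* Given read access to an input of length $n^{O(1)}$, any bit of the determinant of an integer matrix, or of the integer quotient of two integers, can be computed in $O(\log^2n)$ space. The same holds for a composition of a bounded number of such operations, and in particular for Cramer's rule.

*Fact A.5 ([15]):* Let $R^*$ be the lower convex envelope on $[0,\rho]$ of the function $H(\rho*e)-H(e)$, $0\le e<\rho$, and the point $(\rho,0)$. It is continuous, it is positive on $[0,\rho)$, and it equals $H(\rho*e)-H(e)$ on an interval $[0,\epsilon_c]$ with $\epsilon_c>0$. Suppose that a uniform $X\in\{0,1\}^n$ is encoded by one of $2^{nR_0}$ messages. If $X$ is reconstructed from the message and $X\oplus\nu$ with an expected fraction of errors at most $e\le\rho$, then $R_0\ge R^*(e)$.

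*Fact A.6 ([21]):* Let $g\le n-10n/\ln n$. The probability that the span of $g$ independent uniform vectors in $\{-1,1\}^n$ contains a sign vector other than these vectors and their negatives is $O(n^3(3/4)^n)$.

## References

[1] S. S. Venkatesh and D. Psaltis, "On reliable computation with formal neurons," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 14, pp. 87–91, 1992.

[2] S. S. Venkatesh, "The science of making errors: What error tolerance implies for capacity in neural networks," *IEEE Trans. Knowledge Data Eng.*, vol. 4, 1992.

[3] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[4] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. 14, pp. 326–334, 1965.

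[5] E. Gardner, "The space of interactions in neural network models," *J. Phys. A*, vol. 21, pp. 257–270, 1988.

[6] R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory*, vol. 33, pp. 461–482, 1987.

[7] D. J. Amit, H. Gutfreund, and H. Sompolinsky, "Storing infinite numbers of patterns in a spin-glass model of neural networks," *Phys. Rev. Lett.*, vol. 55, pp. 1530–1533, 1985.

[8] C. M. Newman, "Memory capacity in neural network models: Rigorous lower bounds," *Neural Networks*, vol. 1, 1988.

[9] J. Komlós and R. Paturi, "Convergence results in an associative memory model," *Neural Networks*, vol. 1, pp. 239–250, 1988.

[10] C. Hillar and N. M. Tran, "Robust exponential memory in Hopfield networks," arXiv:1411.4625.

[11] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states," arXiv:1704.02019.

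[12] Y. S. Abu-Mostafa and J. St. Jacques, "Information capacity of the Hopfield model," *IEEE Trans. Inform. Theory*, vol. 31, pp. 461–464, 1985.

[13] Yu. A. Zuev, "Asymptotics of the logarithm of the number of threshold functions of the algebra of logic," *Soviet Math. Dokl.*, vol. 39, pp. 512–513, 1989.

[14] X. Xie, "Boolean threshold functions, neuron capacity, and memory retrieval," arXiv:2609.29756.

[15] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inform. Theory*, vol. 22, pp. 1–10, 1976.

[16] Y. Steinberg, "Coding and common reconstruction," *IEEE Trans. Inform. Theory*, vol. 55, pp. 4995–5010, 2009.

[17] K. L. Clarkson, "New applications of random sampling in computational geometry," *Discrete Comput. Geom.*, vol. 2, pp. 195–222, 1987.

[18] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inform. Theory*, vol. 19, pp. 769–772, 1973.

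[19] S. Shamai, S. Verdú, and R. Zamir, "Systematic lossy source/channel coding," *IEEE Trans. Inform. Theory*, vol. 44, pp. 564–579, 1998.

[20] R. Impagliazzo and M. Naor, "Efficient cryptographic schemes provably as secure as subset sum," *J. Cryptology*, vol. 9, pp. 199–216, 1996.

[21] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, pp. 124–133, 1988.

[22] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Comput.*, vol. 8, pp. 403–415, 1996.

[23] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Comput.*, vol. 10, pp. 2159–2173, 1998.

[24] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: Catalytic space," in *Proc. 46th ACM Symp. Theory of Computing*, 2014.

[25] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inform. Theory*, vol. 10, pp. 363–377, 1964.

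[26] G. D. Cohen, "A nonconstructive upper bound on covering radius," *IEEE Trans. Inform. Theory*, vol. 29, pp. 352–353, 1983.

[27] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Inform. Process. Lett.*, vol. 18, pp. 147–150, 1984.

[28] A. Borodin, "On relating time and space to size and depth," *SIAM J. Comput.*, vol. 6, pp. 733–744, 1977.

[29] A. Chiu, G. Davida, and B. Litow, "Division in logspace-uniform NC¹," *RAIRO Theor. Inform. Appl.*, vol. 35, pp. 259–275, 2001.
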